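# The optimal signal-independent phase transition for sparse recovery from few products with a Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Momentum and over-relaxation are added to hard thresholding pursuit in order to raise its phase transition curve. We determine how far the curve can be raised when nothing is assumed about the nonzero entries of the signal. Let $A$ be a Gaussian matrix with $\lfloor\delta N\rfloor$ rows and $N$ columns, let $s=\lfloor\varepsilon N\rfloor$, and let $M(\varepsilon)$ be the minimax risk of estimating an $\varepsilon$-sparse scalar in unit Gaussian noise. For $\delta>M(\varepsilon)$, we construct a pursuit algorithm that recovers each fixed $s$-sparse signal exactly in $O(s)$ iterations, with exponentially small failure probability. The algorithm is stable under noise, and from noiseless data it reaches relative accuracy $\tau$ with $O(\log^2(1/\tau))$ products with $A$ and $A^T$. For $\delta<M(\varepsilon)$, every algorithm using $o(N/\log N)$ such products has relative error bounded away from zero on some sparse signal, even with noiseless data and unlimited computation. The curve $M$, which Donoho, Johnstone and Montanari identified for approximate message passing, lies strictly below the Donoho–Tanner threshold. Hence exact recovery in polynomially many operations is possible with fewer measurements than $\ell_1$-minimization requires, whatever the amplitudes of the signal.

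**Keywords:** compressive sensing; hard thresholding pursuit; phase transition; approximate message passing; query complexity

**Mathematics Subject Classification:** 90C26, 94A12, 68Q17

## 1. Introduction

We consider the reconstruction of a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries from
$$y=Ax+e, \tag{1.1}$$
where $e$ is a measurement error and $A\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,1/m)$ entries. Throughout, $m=\lfloor\delta N\rfloor$ and $s=\lfloor\varepsilon N\rfloor$, where $\delta,\varepsilon\in(0,1)$ are fixed and $N$ is large.

Hard thresholding pursuit (HTP [2]) alternates a gradient step for $f(x)=\frac12\|y-Ax\|^2$, the selection of a support, and a least-squares fit. Heavy-ball momentum was added in [3], and further variants of hard thresholding appear in [6, 7]. Diao, Sun, Tang and Zhou [1] included the over-relaxation term of Wei and Chen [4] and called the resulting method AOR-HBHTP. Following [5], they obtained, under the restricted isometry property, a bound of $O(s)$ iterations that does not depend on the signal. Their experiments with Gaussian amplitudes also show that the memory terms raise the phase transition curve over most of the tested range.

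These two findings suggest a question. *What is the best phase transition that any such iteration can have, if the guarantee is to be independent of the signal?* Maleki and Donoho [8] studied this worst-case curve numerically for several families of algorithms.

The benchmark is $\ell_1$-minimization. Let $Z\sim\mathcal N(0,1)$ and
$$M_1(\varepsilon):=\min_{a\ge0}\left\{\varepsilon(1+a^2)+(1-\varepsilon)\,\mathbb E(|Z|-a)_+^2\right\}. \tag{1.2}$$
For a fixed signal with $s$ nonzero entries, $\ell_1$-minimization succeeds with high probability if $\delta>M_1(\varepsilon)$ and fails if $\delta<M_1(\varepsilon)$ [9, 10]. Reweighting improves this threshold for amplitude distributions with enough mass near zero [11]. Spatial coupling improves it for specially designed matrices [16].

A second curve comes from scalar estimation. For $X\sim\pi$ independent of $Z$, put
$$\operatorname{mmse}_\pi(\lambda):=\mathbb E\big(X-\mathbb E[X\mid\sqrt\lambda X+Z]\big)^2,$$
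$$M(\varepsilon):=\sup\{\operatorname{mmse}_\pi(1):\ \pi\text{ finitely supported},\ \pi(\{0\})\ge1-\varepsilon\}. \tag{1.3}$$
Donoho, Johnstone and Montanari [13] identified $M(\varepsilon)$ as the transition of approximate message passing (AMP [12]) with a minimax denoiser. Their calculations give, for example, $M(0.1)\approx0.30$ against $M_1(0.1)\approx0.33$.

The rigorous basis for this prediction is state evolution [14, 15], which describes a bounded number of iterations as $N\to\infty$. It yields a small relative error, but it gives no information about entries far below the scale of the largest ones, and these may make up almost the whole support. In the other direction, Bayes-optimal AMP cannot be improved by a bounded number of Lipschitz first-order steps [17, 18]. This does not cover discontinuous selection rules or a number of iterations that grows with $N$.

We close both gaps.

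i) **Exact recovery above the curve.** For $\delta>M(\varepsilon)$, one algorithm recovers each fixed $s$-sparse signal exactly with probability at least $1-Ce^{-cN}$. Given a bound $\nu\ge\|e\|$, its error is at most $C\nu$ (Theorem 3.1). It needs $O(s)$ iterations, and for $\nu>0$ it can be run with $O(\log^2(2+\|y\|/\nu))$ products with $A$ and $A^T$ (Theorem 4.1). No constant depends on the signal. To our knowledge, no efficient method was previously proved to give exact recovery beyond (1.2) for Gaussian matrices and arbitrary amplitudes.

ii) **Impossibility below the curve.** For $\delta<M(\varepsilon)$, a small relative error on all $s$-sparse signals requires $\Omega(N/\log N)$ products (Theorems 4.2 and 5.1). The products may be exact and adaptive, and the computation between them is unrestricted. The bound is sharp up to the logarithm, since $m$ products reveal $A$.

**Table 1.** Guarantees for Gaussian matrices.

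| Method | Threshold | Amplitudes | Conclusion |
|---|---|---|---|
| $\ell_1$-minimization [9, 10] | $M_1(\varepsilon)$ | arbitrary | exact recovery |
| Reweighted $\ell_1$ [11] | depends on the law | restricted random laws | exact recovery |
| Minimax AMP [13, 14] | $M(\varepsilon)$ | a limiting law | small mean squared error |
| Algorithm 3 | $M(\varepsilon)$ | arbitrary | exact recovery |

As in the Donoho–Tanner threshold (1.2), the signal is fixed before $A$ is drawn.

Several ingredients have known origins. The minimax denoiser inside AMP is the idea of [13]. Detecting part of the support and solving again is used in [11, 20]. Reusing data after a choice with a short description is familiar from adaptive data analysis [21]. The lower bound uses Gaussian conditioning as in [14, 23], in the query model that [19] studied for principal components.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\bar T$ for the complement of $T$, and $A_T$ for a column submatrix. The set $\mathcal L_k(u)$ indexes $k$ entries of $u$ of largest modulus, and $u_{[k]}$ retains only those entries. For a subspace $U$, the projections onto $U$ and $U^\perp$ are $P_U$ and $P_U^\perp$. Positive constants $C,c$ may change between lines and never depend on $N$, $x$, $e$ or $\nu$.

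Section 2 describes the algorithm, and Section 3 proves recovery. Section 4 bounds the work from above and below. Section 5 derives the phase transition, and Section 6 concludes.

## 2. Algorithm: Deflated minimax pursuit

The method has two subroutines. The first is the iteration of [1], with any fixed $\alpha,\beta,\gamma\ge0$ such that
$$|1-\alpha-\beta+\gamma|+|\beta-\gamma|<1/\sqrt2. \tag{2.1}$$
This includes HTP, for which $(\alpha,\beta,\gamma)=(1,0,0)$.

**Algorithm 1** (AOR-HBHTP [1]). Given $B$, $y$ and $k$, start from $x^0=x^1=0$ and repeat
$$\begin{aligned}
u^{n+1}&=x^n+\alpha B^T(y-Bx^n)-\beta B^TB(x^n-x^{n-1})+\gamma(x^n-x^{n-1}),\\
S^{n+1}&=\mathcal L_k(u^{n+1}),\\
x^{n+1}&=\arg\min\{\|y-Bv\|:\operatorname{supp}(v)\subseteq S^{n+1}\}.
\end{aligned}$$

For a scalar function $\eta$, define
$$R_\eta(a):=\mathbb E(\eta(a+Z)-a)^2,\qquad R_0:=R_\eta(0),\qquad R_1:=\sup_aR_\eta(a).$$
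Suppose that $\delta>M(\varepsilon)$. Lemma 3.3 provides a function $\eta(u)=u+\psi(u)$, with $\psi$ a compactly supported $C^2$ spline, and a number $\kappa>0$ such that
$$(1-\varepsilon)R_0+\varepsilon R_1+(4+2R_1)\kappa\le\delta. \tag{2.2}$$
Like hard thresholding, $\eta$ leaves large inputs unchanged. In particular $R_1\ge1$.

**Algorithm 2** (AMP [12, 13]). Given $B$, $y$, a dimension $m'$ and parameters $\omega,t_0$, start from $x^0=0$ and $r^0=y$. For $0\le t<t_0$, set
$$\begin{aligned}
\sigma_t&=(\|r^t\|+\omega\|y\|)/\sqrt{m'},& p^t&=x^t+B^Tr^t,\\
x^{t+1}&=\sigma_t\,\eta(p^t/\sigma_t),& b_{t+1}&=\frac1{m'}\sum_i\eta'(p_i^t/\sigma_t),\\
r^{t+1}&=y-Bx^{t+1}+b_{t+1}r^t.
\end{aligned}$$
Output $\operatorname{AMP}(B,y):=x^{t_0}$, or $0$ if $y=0$.

The direction $B^Tr^t$ combines the current gradient with earlier ones, as over-relaxation does, but its weights are computed from the data.

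Put $m_1=\lceil\kappa N\rceil$ and $k=\lceil\kappa'N\rceil$, where $\kappa'\in(0,\kappa/16)$ is a small constant fixed in Section 3. For an index set $T$ with $|T|\le s+\kappa N$, we split $\operatorname{range}(A_T)^\perp$ into two orthogonal subspaces. The first consists of its vectors supported on the first $|T|+m_1$ coordinates, and the second is the orthogonal complement of the first. Let $\Pi_1,\Pi_2$ be the corresponding projections. Almost surely their ranks are $m_1$ and $m_2:=m-m_1-|T|$, and $m_2>0$ by (2.2). Set
$$B_i:=\sqrt{m/m_i}\,\Pi_iA_{\bar T},\qquad y_i:=\sqrt{m/m_i}\,\Pi_iy,\qquad i=1,2. \tag{2.3}$$
The unknowns indexed by $T$ do not occur in these two systems.

**Algorithm 3** (Deflated minimax pursuit). The input is $A$, $y$ and a bound $\nu\ge\|e\|$. Start from $T=\emptyset$. For $j=0,\dots,J-1$, form (2.3) and perform the following steps.

(a) *Pursuit.* Run Algorithm 1 on $(B_1,y_1,k)$ for $\lceil C_*\min\{k,\log(2+\|y\|/\nu)\}\rceil$ iterations, reading the minimum as $k$ if $\nu=0$. Call the result $w^0$.

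(b) *Stabilization.* Put $\Lambda=16\|y_1-B_1w^0\|$. Perform $t_1$ steps of
$$w^{t+1}=\operatorname{soft}\big(w^t+B_1^T(y_1-B_1w^t),\ \Lambda/\sqrt k\big),$$
where $\operatorname{soft}(u,a)=\operatorname{sign}(u)(|u|-a)_+$. Call the result $w$.

(c) *Message passing.* Put $\hat z=w+\operatorname{AMP}(B_2,y_2-B_2w)$, with $m'=m_2$.

(d) *Stopping test.* Let $a$ be the $k$th largest modulus of an entry of $\hat z$. If $\zeta_ja\sqrt N\le C_j\nu$, stop and output $\hat x$, where $\hat x_{\bar T}=\hat z$ and $\hat x_T=A_T^\dagger(y-A_{\bar T}\hat z)$.

(e) *Deflation.* Divide $(0,a]$ into $K_j$ equal half-open intervals. Choose one containing the fewest of the numbers $|\hat z_i|$, and let $\vartheta$ be its midpoint. Add $\{i\in\bar T:|\hat z_i|>\vartheta\}$ to $T$.

If $|T|$ exceeds $s+\kappa N$ or the stages run out, the output is $0$. The constants $J,C_*,K_j,\zeta_j,C_j$, and the values of $t_1,\omega,t_0$ in each stage, are fixed in Section 3. They depend only on $\delta,\varepsilon,\alpha,\beta,\gamma$.

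Step (a) passes through arbitrarily many scales of the signal, but it handles only $k$ entries. Step (c) handles the full sparsity, but only over a bounded range of scales. Steps (b) and (e) limit the dependence on $A$ and $e$, so that the two can be alternated.

We also allow *inexact runs*. In these, each $y_i$, each product with $B_i$ or $B_i^T$, and each least-squares solution may carry an arbitrary error of norm at most $\nu$. Least-squares solutions keep their prescribed supports.

## 3. Convergence analysis

We begin with the known results that will be used.

**Definition 3.1.** The restricted isometry constant $\delta_k(B)$ is the least number such that $\big|\|Bv\|^2-\|v\|^2\big|\le\delta_k(B)\|v\|^2$ for all $k$-sparse $v$. We call $B$ *$m'$-Gaussian* if $B=OG$, where $O$ is a fixed matrix with $m'$ orthonormal columns and $G$ has independent $\mathcal N(0,1/m')$ entries.

**Lemma 3.1** ([2], [22, Chapters 6 and 9]).

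1. If $|I\cup\operatorname{supp}(v)|\le k$, then $\|(v-B^TBv)_I\|\le\delta_k\|v\|$. If $|I|\le k$, then $\|(B^Tu)_I\|\le\sqrt{1+\delta_k}\|u\|$.
2. Let $z$ be $k$-sparse, $|I|\le k$ and $\delta_{2k}<1$. The least-squares fit $v$ to $Bz+e$ on $I$ satisfies
$$\|v-z\|\le\frac{\|z_{\bar I}\|}{\sqrt{1-\delta_{2k}^2}}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}}\|e\|.$$
3. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$.
4. Given $\kappa,\delta_*>0$, the following holds if $\kappa'$ is small enough. Let $B$ be $m'$-Gaussian with $m'\ge\kappa N$ and at most $N$ columns, and fix $z$. With probability at least $1-Ce^{-cN}$, we have $\big|\|Bv\|^2-\|v\|^2\big|\le\delta_*\|v\|^2$ whenever $v$ is a multiple of $z$ plus an $8k$-sparse vector.

Part 4 is the usual union bound, applied to at most $\binom N{8k}$ subspaces of dimension at most $8k+1$.

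**Lemma 3.2** (State evolution [15, Section 7]). Let $B$ be $m'$-Gaussian with $n$ columns, where $m'/n\to\delta'\in(0,\infty)$. Let $z\in\mathbb R^n$ be deterministic with $\|z\|^2=m'$, and suppose that the empirical law of its entries converges weakly to that of $X$. Let each $\eta_t$ be the identity plus a compactly supported $C^2$ function. Define $\tau_0=1$ and
$$\tau_{t+1}^2=\frac1{\delta'}\mathbb E(\eta_t(X+\tau_tZ)-X)^2,\qquad \bar b_{t+1}=\frac1{\delta'}\mathbb E\eta_t'(X+\tau_tZ).$$
Run Algorithm 2 on $y=Bz$, with $x^{t+1}=\eta_t(p^t)$ and with $\bar b_{t+1}$ in place of $b_{t+1}$. Then, for fixed $t$ and bounded Lipschitz $\varphi$, in probability,
$$\frac{\|r^t\|^2}{m'}\to\tau_t^2,\qquad\frac{\|x^t-z\|^2}{m'}\to\tau_t^2,\qquad\frac1n\sum_i\varphi(p_i^t)\to\mathbb E\varphi(X+\tau_tZ).$$

The version in [15] does not require the squares $z_i^2$ to be uniformly integrable. It asks for the convergence of $\|z\|^2/n$ and of the normalized expected inner products among $z$ and its denoised Gaussian perturbations. Here each such inner product is $\|z\|^2/n$ plus the average of a bounded continuous function of $z_i$. Its nondegeneracy condition $\tau_t>0$ holds because $\eta_t(u)=u$ for large $|u|$.

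We next construct the denoiser. The first step is the standard minimax argument; see [24].

**Lemma 3.3.** If $\delta>M(\varepsilon)$, there is a compactly supported $C^2$ spline $\psi$ such that $\eta(u)=u+\psi(u)$ satisfies $(1-\varepsilon)R_0+\varepsilon R_1<\delta$.

*Proof.* Fix $\delta'\in(M(\varepsilon),\delta)$. In $L^2$ of the standard Gaussian measure, let
$$\mathcal K_a=\{\eta:(1-\varepsilon)R_\eta(0)+\varepsilon R_\eta(a)\le\delta'\}.$$
These sets are convex and bounded, and they are closed by Fatou's lemma. Hence they are weakly compact.

Suppose that finitely many of them had empty intersection. The vectors that dominate the corresponding risk vectors form a convex set. Separating it from the orthant where all coordinates are below $\delta'$ gives a prior admissible in (1.3) with Bayes risk at least $\delta'$, a contradiction. Thus some $\eta_0$ belongs to every $\mathcal K_a$.

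Since $R_{\eta_0}$ is bounded, so are the integrals $\int_a^{a+1}(\eta_0(u)-u)^2du$. For $h>0$ and $b=\sqrt{1+h^2}$, put
$$\eta_1(u)=b\,\mathbb E\eta_0\big((u+hZ)/b\big).$$
Then $\psi_1(u)=\eta_1(u)-u$ is bounded and continuous. Jensen's inequality gives $R_{\eta_1}(a)\le b^2R_{\eta_0}(a/b)$.

Let $\chi(u)=(1-|u|/L)_+$ and $\eta_2(u)=u+\chi(u)\psi_1(u)$. At $u=a+Z$, this differs from $\chi(a)\eta_1(u)+(1-\chi(a))u$ by at most $\|\psi_1\|_\infty|Z|/L$. Hence, uniformly in $a$,
$$R_{\eta_2}(a)\le\chi(a)R_{\eta_1}(a)+1-\chi(a)+O(1/L).$$
We have $\chi(0)=1$. Also $\sup_aR_{\eta_1}(a)\ge1$, because the minimax risk for an unrestricted normal mean is $1$. So $\eta_2$ satisfies the required strict inequality if $h$ is small and $L$ is then large. Finally, approximate $\chi\psi_1$ uniformly by a compactly supported cubic spline. □

The next lemma extends the signal-independent iteration bounds of [1, 5] to arbitrary noise.

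**Lemma 3.4.** Under (2.1), there are $\delta_*\in(0,1/4]$ and $C$ with the following property. Let $\delta_{3k}(B)\le\delta_*$ and $y=Bz+e$, where $z$ is $k$-sparse and $\|e\|\le\nu$. Suppose that Algorithm 1 computes each $u^n$ and $x^n$ with error at most $\nu$, keeping $x^n$ supported on $S^n$. Then
$$\|x^n-z\|\le C\nu\qquad\text{for all }n\ge C\min\{k,\log(2+\|z\|/\nu)\}.$$

*Proof.* Put $h_n=x^n-z$, $E_n=\|h_n\|$ and $\mu_n=\|z_{\overline{S^n}}\|$. Let $S\supseteq\operatorname{supp}(z)$ have $k$ elements. As in [1, 2], the selection rule gives
$$\mu_{n+1}\le\sqrt2\,\|(u^{n+1}-z)_{S\triangle S^{n+1}}\|.$$
Up to the computational error,
$$u^{n+1}-z=(1-\alpha-\beta+\gamma)h_n+(\beta-\gamma)h_{n-1}+(I-B^TB)\big((\alpha+\beta)h_n-\beta h_{n-1}\big)+\alpha B^Te.$$
For small $\delta_*$, Lemma 3.1 and (2.1) therefore give constants $b,b'>0$ with $b+b'<1$ such that
$$E_{n+1}\le bE_n+b'E_{n-1}+C\nu,\qquad \mu_{n+1}\le E_{n+1}\le2\mu_{n+1}+C\nu. \tag{3.1}$$

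Let $q>0$ solve $q(b+q)=b'$, so that $b+q<1$. Then $F_n=E_n+qE_{n-1}$ satisfies $F_{n+1}\le(b+q)F_n+C\nu$. For some $\theta<1$ and every sufficiently large constant $C'$, it follows that
$$F_{n+1}\le\max\{\theta F_n,\ C'\nu\}.$$
This proves the logarithmic bound. It also shows that the indices with $F_n>C'\nu$ form an initial interval on which $F_n$ decays geometrically.

Let $n\ge3$ lie in this interval. If $C'$ is large, (3.1) gives $F_n\le C(\mu_n+\mu_{n-1})$. Every entry of $z$ counted in $\mu_n$ or $\mu_{n-1}$ has modulus at most $F_n/q$. Hence
$$1\le C\sum_{i\in S}\frac{z_i^2}{F_n^2}\,\mathbf 1\{|z_i|\le F_n/q\}.$$
Sum this over $n$. By geometric decay, each $i$ contributes at most $q^{-2}/(1-\theta^2)$ to the double sum. The interval therefore has at most $Ck$ elements. □

We now fix $\kappa'$ by Lemma 3.1(4) with this $\delta_*$. For $z\in\mathbb R^n$, write
$$W(z):=R_0(n-\|z\|_0)+R_1\|z\|_0 .$$

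**Lemma 3.5.** For every $\zeta>0$ there are $\omega,t_0,C,c$, depending only on $\eta,\kappa,\zeta$, with the following property. Let $B$ be $m'$-Gaussian with $n$ columns, where $m'\le n\le N$. Fix $z$ with $W(z)\le m'-\kappa N$. With probability at least $1-Ce^{-cN}$,
$$\|\operatorname{AMP}(B,Bz+e)-z\|\le\zeta\|z\|+C\nu$$
for all $\nu$ and all $\|e\|\le\nu$, even if each product with $B$ or $B^T$ carries an error of norm at most $\nu$.

*Proof.* Note that $m'\ge\kappa N$. Put $K=2+\kappa^{-1/2}$, so that $\|B\|\le K$ with probability at least $1-Ce^{-cN}$.

*Step 1: Deterministic bounds.* Fix $\omega$ and $t_0$. If $\|B\|\le K$, all iterates have norm at most $C(\|y\|+\nu)$, since $\psi$ and $\eta'$ are bounded. This settles the case $\nu\ge\|z\|/4$. By homogeneity we may now assume that $\|z\|^2=m'$ and $\nu<\sqrt{m'}/4$.

If also $\|y\|/\sqrt{m'}\in[1/4,4]$, then $\sigma_t\ge\omega/4$. The functions $\sigma\eta(p/\sigma)$ and $\eta'(p/\sigma)$ have bounded partial derivatives on $\sigma\ge\omega/4$. Induction on $t$ gives, for two such inputs,
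$$\|\operatorname{AMP}(B,y)-\operatorname{AMP}(B',y')\|\le L\big(\sqrt{m'}\|B-B'\|+\|y-y'\|\big), \tag{3.2}$$
where $L$ depends only on $\eta,\kappa,\omega,t_0$. The same induction shows that computational errors change the output by at most $C\nu$.

*Step 2: Convergence in probability.* Take $\nu=0$ and any sequence of admissible instances with $N\to\infty$. Along a subsequence, the hypotheses of Lemma 3.2 hold. Apply that lemma with
$$\bar\sigma_t=\tau_t+\omega,\qquad \eta_t(u)=\bar\sigma_t\,\eta(u/\bar\sigma_t).$$
By induction, using the derivative bounds of Step 1, we have $\sigma_t\to\bar\sigma_t$ and $b_t\to\bar b_t$ in probability, and the iterates of Algorithm 2 differ from those of Lemma 3.2 by $o_P(\sqrt N)$.

The assumption on $z$ gives
$$\frac1{m'}\sum_i\mathbb E\big(\eta_t(z_i+\bar\sigma_tZ)-z_i\big)^2\le\bar\sigma_t^2\frac{W(z)}{m'}\le(1-\kappa)\bar\sigma_t^2 .$$
Replacing $\bar\sigma_tZ$ by $\tau_tZ$ and using the triangle inequality, we obtain
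$$\tau_{t+1}\le\sqrt{1-\kappa}\,(\tau_t+\omega)+\|\eta'\|_\infty\kappa^{-1/2}\omega.$$
We can thus choose $\omega$ and $t_0$, independently of the sequence, so that $\tau_{t_0}\le\zeta/4$. Since the sequence was arbitrary,
$$F(B):=\|\operatorname{AMP}(B,Bz)-z\|/\sqrt{m'}$$
is at most $\zeta/2$ with probability tending to one, uniformly over admissible instances.

*Step 3: Concentration.* The set where $\|B\|\le K$ and $\|Bz\|/\sqrt{m'}\in[1/2,2]$ has probability at least $1-Ce^{-cN}$. On this set $F$ is $2L$-Lipschitz in the Frobenius norm, by (3.2). Extend it to all matrices with the same Lipschitz constant. For large $N$, the extension has median at most $\zeta/2$. Gaussian concentration gives $F\le\zeta$ with probability at least $1-Ce^{-cN}$. Step 1 then accounts for all noise vectors and computational errors at once. □

Combining the subroutines gives an error that is an arbitrarily small multiple of the *tail* of the signal.

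**Lemma 3.6.** Let $C_*$ be large enough. For every $\zeta\in(0,1/2]$ there are $t_1,\omega,t_0,C_\zeta,c_\zeta$ with the following property. Fix an $s$-sparse $x$ and a set $T$ with $|T\setminus\operatorname{supp}(x)|\le\kappa N$, and put $z=x_{\bar T}$. With probability at least $1-C_\zeta e^{-c_\zeta N}$, steps (a)–(c) give
$$\|\hat z-z\|\le\zeta\|z-z_{[k]}\|+C_\zeta\nu \tag{3.3}$$
for all $\nu$ and all $\|e\|\le\nu$, in exact and inexact runs.

On the same event, $\|A\|\le C$, $\|x\|\le2\|Ax\|$ and $\delta_{8k}(B_1)\le\delta_*$. Moreover, the first $|T|+m_1$ rows of $A_T$ have smallest singular value at least $\kappa/4$.

*Proof.* Given $A_T$, the matrices $B_1$ and $B_2$ are independent, and $B_i$ is $m_i$-Gaussian. By Lemma 3.1 and the concentration of $\|Ax\|$, we may assume the additional assertions, as well as Lemma 3.1(4) for $B_1$ and $z$.

Since $R_1\ge\max\{1,R_0\}$, deleting $T$ lowers $W$ by at least $|T|-\kappa N$. By (2.2), every $2k$-sparse $v$ therefore satisfies
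$$W(z-v)\le\big((1-\varepsilon)R_0+\varepsilon R_1\big)N-|T|+\kappa N+2kR_1\le m_2-\kappa N. \tag{3.4}$$
In particular $m_2\ge\kappa N$. Thus $\|B_i\|\le C$ and $y_i=B_iz+e_i$ with $\|e_i\|\le C\nu$.

Put $\sigma=\|z-z_{[k]}\|$. Apply Lemma 3.4 to $z_{[k]}$, with noise $B_1(z-z_{[k]})+e_1$. As $\|z\|\le2(\|y\|+\nu)$, step (a) runs long enough to give
$$\|w^0-z\|\le C(\sigma+\nu). \tag{3.5}$$

Let $c_0>0$ be a small constant, and suppose first that $\nu\ge c_0\sigma$. Then $\Lambda\le C\nu$. Each of the $t_1$ steps in (b) moves the iterate by at most $C(\|w^t-z\|+\nu)+\Lambda\sqrt{N/k}$. The output of AMP has norm at most $C_\zeta(\|w-z\|+\nu)$. Hence (3.3) holds. From now on, assume that $\nu<c_0\sigma$.

*An invariant set for step (b).* The number $\Delta=\|w^0-z\|$ lies in $[\sigma,C\sigma]$, because $w^0$ is $k$-sparse. By Lemma 3.1(4), the computed residual norm lies in $[\Delta/2,2\Delta]$. Thus
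$$8\sigma\le\Lambda\le C\sigma,\qquad\|w^0-z_{[k]}\|\le2\Lambda.$$

Suppose that $w^t$ is $2k$-sparse and within $2\Lambda$ of $z_{[k]}$. Write the vector to be thresholded as $z_{[k]}+v$. For $|I|\le2k$, Lemma 3.1 gives
$$\|v_I\|\le\tfrac14\|w^t-z_{[k]}\|+\tfrac54\sigma+C\nu\le\Lambda.$$
So fewer than $k$ entries of $v$ exceed $\Lambda/\sqrt k$ in modulus, and the union $I$ of the supports of $w^{t+1}$ and $z_{[k]}$ has at most $2k$ elements. Furthermore,
$$\|w^{t+1}-z_{[k]}\|\le\|v_I\|+\Lambda\le2\Lambda.$$
Both properties therefore persist.

*Comparison with a reference run.* Cover the interval $[8\sigma,C\sigma]$ by a deterministic grid of spacing at most $4^{-t_1}\sigma$. For each grid point $\bar\Lambda$, let $\bar w^t$ be the exact iteration (b) with threshold $\bar\Lambda/\sqrt k$, data $B_1z$ and starting point $z_{[k]}$. These iterates do not depend on $B_2$ or $e$. By the preceding argument they are $2k$-sparse and satisfy $\|\bar w^t-z\|\le C''\sigma$, where $C''$ does not depend on $\zeta$.

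Take the grid point nearest to $\Lambda$. Soft thresholding is $1$-Lipschitz in each argument, and the two runs differ on at most $4k$ coordinates at each step. Using $\delta_{8k}(B_1)\le1/4$, we get
$$\|w^{t+1}-\bar w^{t+1}\|\le\tfrac14\|w^t-\bar w^t\|+2|\Lambda-\bar\Lambda|+C\nu.$$
With $\bar w=\bar w^{t_1}$, it follows that
$$\|w-\bar w\|\le C(4^{-t_1}\sigma+\nu). \tag{3.6}$$

*Message passing.* Condition on $A_T$ and $B_1$. By (3.4), Lemma 3.5 applies to $z-\bar w$ for each grid point. Use it with accuracy $\zeta/(2C'')$. Since
$$y_2-B_2w=B_2(z-\bar w)+e_2+B_2(\bar w-w),$$
we obtain
$$\|\hat z-z\|\le\tfrac12\zeta\sigma+C_\zeta'(\nu+\|w-\bar w\|),$$
where $C_\zeta'$ does not depend on $t_1$. By (3.6), a large constant $t_1$ gives (3.3). The grid has a bounded number of points, so a union bound completes the proof. □

**Theorem 3.1.** Let $\delta>M(\varepsilon)$. The constants of Algorithm 3 can be chosen so that the following holds for each fixed $s$-sparse $x$. With probability at least $1-Ce^{-cN}$, for all $\nu\ge0$ and all $\|e\|\le\nu$, the output of an exact or inexact run satisfies
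$$\|\hat x-x\|\le C\nu.$$
In particular, $\hat x=x$ when $\nu=0$.

*Proof.* The set $T$ depends on $A$, so Lemma 3.6 does not apply to it directly. We show that $T$ stays in a deterministic family that is small enough for a union bound.

Let $J=\lceil1/\kappa'\rceil+1$, and let $H$ be the binary entropy in natural units. We choose the constants backwards, starting from $h_J=\kappa$. Given $h_{j+1}$, put
$$K_j=\lceil4/h_{j+1}\rceil,\qquad\zeta_j=1/(8K_j^2).$$
In stage $j$, use the parameters that Lemma 3.6 provides for $\zeta_j$, and set $C_j=C_{\zeta_j}$. Then choose $h_j\in(0,h_{j+1}/2]$ with $H(h_j)\le c_{\zeta_j}/2$.

Call $\{i:|x_i|>\vartheta\}$, for $\vartheta>0$, a *level set*. There are at most $N+1$ level sets, and they are nested subsets of $\operatorname{supp}(x)$. Let $\mathcal T_j$ be the family of sets that differ from a level set in at most $h_jN$ indices. Then
$$|\mathcal T_j|\le(N+1)e^{H(h_j)N}.$$
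With probability at least $1-Ce^{-cN}$, Lemma 3.6 therefore holds with accuracy $\zeta_j$ for every $j<J$ and every $T\in\mathcal T_j$. We work on this event.

Suppose that stage $j$ begins with $T\in\mathcal T_j$, as is the case for $j=0$. Then $|T|\le s+\kappa N$. Since
$$\|z-z_{[k]}\|\le\|z-\hat z_{[k]}\|\le\|z-\hat z\|+a\sqrt N,$$
inequality (3.3) gives
$$\|\hat z-z\|\le2\zeta_ja\sqrt N+2C_j\nu.$$
If the stopping test succeeds, this is at most $4C_j\nu$. The bounds on $\|A\|$ and $\|A_T^\dagger\|$ then give $\|\hat x-x\|\le C\nu$.

Otherwise $a>0$ and $\|\hat z-z\|\le4\zeta_ja\sqrt N$. Suppose that exactly one of $|\hat z_i|$ and $|z_i|$ exceeds $\vartheta$. Then either $|\hat z_i|$ lies in the selected interval, or $|\hat z_i-z_i|\ge a/(2K_j)$. The number of such indices is at most
$$\frac N{K_j}+64K_j^2\zeta_j^2N\le\frac{2N}{K_j}\le\frac{h_{j+1}N}2.$$
The union of two level sets is a level set, so the new $T$ belongs to $\mathcal T_{j+1}$.

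Since $\vartheta<a$, each deflation adds at least $k$ indices. As $Jk>N$, the stopping test must succeed in one of the $J$ stages. □

## 4. Number of iterations

A *product* is an evaluation of $Au$ or $A^Tv$. An *algorithm with $Q$ products* receives $y$, chooses at most $Q$ products adaptively, and has no other access to $A$. Its choices and its output may be arbitrary measurable functions of its observations and of independent randomness.

**Theorem 4.1.** Let $\delta>M(\varepsilon)$.

1. Algorithm 3 performs at most $Cs$ iterations of Algorithm 1 and a bounded number of other iterations. An exact run takes $O(N^4)$ arithmetic operations, comparisons and square roots.
2. For $\nu>0$, the guarantee of Theorem 3.1 is achieved by an algorithm with $C\log^2(2+\|y\|/\nu)$ products.

*Proof.* There are at most $J$ stages, and $k\le Cs$. Each iteration or projection costs $O(N^3)$ operations, and $\eta$ is a fixed piecewise polynomial. This proves the first part.

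For the second, put $L=\log(2+\|y\|/\nu)$. The run has $O(L)$ iterations. Each uses a bounded number of products and least-squares solutions with the following three matrices.

- The matrix $A_T$ gives $\Pi_1+\Pi_2$ and the final fit.
- Its first $|T|+m_1$ rows give $\Pi_1$.
- The same rows of $A_{T\cup S^n}$ give the fit in Algorithm 1, after the coordinates in $T$ are discarded.

On the event of Theorem 3.1, the singular values of all three lie between two positive constants. For the first two, this is part of Lemma 3.6. For the third, let $u$ and $v$ be supported on $T$ and $S^n$. The image of $u+v$ has norm at least $\|\Pi_1Av\|\ge c\|v\|$, and also at least $(\kappa/4)\|u\|-C\|v\|$.

All iterates and right-hand sides have norm at most $C(\|y\|+\nu)$. Gradient descent with a fixed step size therefore solves each least-squares problem to accuracy $c\nu$ in $O(L)$ products. For small $c$ this is an inexact run, and it uses $O(L^2)$ products. □

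We turn to the lower bound, which holds for every amplitude law of finite variance. The signal below contains a dense block of negligible size and norm. Without it, a single exact product could identify a signal with discrete entries.

**Theorem 4.2.** Let $\pi$ have a finite second moment, and suppose that $\lambda>0$ and $D$ satisfy
$$\delta/\lambda<D<\operatorname{mmse}_\pi(\lambda).$$
Put $\ell=\lceil N/\sqrt{\log N}\rceil$ and $x=(x',x'')$. Here $x'\in\mathbb R^{N-\ell}$ has independent entries of law $\pi$, and $x''$ is uniform on the sphere of radius $1/N$ in $\mathbb R^\ell$. Assume that $x'$, $x''$ and $A$ are independent.

There is $c>0$ such that every algorithm with $cN/\log N$ products, given $y=Ax$, satisfies
$$\|\hat x-x\|^2\ge DN$$
with probability $1-o(1)$, uniformly over algorithms.

*Proof.* The idea is as follows. While the squared error exceeds $DN$, the products act on $x$ as a Gaussian channel with total signal-to-noise ratio at most about $\delta/D<\lambda$. Such a channel is too weak to bring the squared error below $DN$.

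We may assume that the algorithm is deterministic. Replace $A$ by $G=\sqrt mA$ and $y$ by $Gx$. After adding queries and orthogonalizing, the algorithm has $Q\le cN/\log N+1$ rounds. Round $t$ asks for $Gu_t$ and then for $G^Tv_t$. Both sequences $(u_t)$ and $(v_t)$ are orthonormal, and their first $t$ terms span subspaces $U_t$ and $V_t$. The last round ensures that $\hat x\in U_Q$.

The new information in round $t$ is
$$a_t=P_{V_{t-1}}^\perp Gu_t,\qquad g_t=P_{U_t}^\perp G^Tv_t.$$
Put $c_t=\langle u_t,x\rangle$ and $d_t=\|P_{U_t}^\perp x\|^2$, so that $d_t=d_{t-1}-c_t^2$. Let $t_*$ be the first $t$ with $d_t<DN$, or $Q+1$ if there is none. It suffices to show that $\mathbb P(t_*\le Q)\to0$. By the law of large numbers, $DN\le d_0\le C_0N$ with probability $1-o(1)$, for a constant $C_0$.

*Step 1: Conditional laws.* For $t<t_*$, define $w_0=y/d_0$ and
$$w_t'=\frac1{d_t}P_{V_{t-1}}^\perp\Big(y-\sum_{i\le t}c_ia_i\Big),\qquad\theta_t=\langle v_t,w_t'\rangle,\qquad w_t=w_t'-\theta_tv_t. \tag{4.1}$$
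Condition on $x$ and on the answers so far, with current query spaces $U$ and $V$. The block $P_V^\perp GP_U^\perp$ is then a standard Gaussian map from $U^\perp$ to $V^\perp$, conditioned to send $P_U^\perp x$ to $P_V^\perp(y-GP_Ux)$. Consequently, given $x$ and the past,

- $y\sim\mathcal N(0,d_0I)$;
- $a_t\sim\mathcal N\big(c_tw_{t-1},(d_t/d_{t-1})I\big)$ on $V_{t-1}^\perp$;
- $g_t$ is standard Gaussian on $U_t^\perp$, conditioned on $\langle g_t,x\rangle=\theta_td_t$.

The last statement is equivalent to
$$g_t=\theta_tP_{U_t}^\perp x+\xi,\qquad\xi\text{ standard Gaussian on }(U_t+\mathbb Rx)^\perp. \tag{4.2}$$

*Step 2: The total signal-to-noise ratio.* We have $d_tw_t'=d_{t-1}w_{t-1}-c_ta_t$. Substituting the law of $a_t$ gives
$$w_t'=w_{t-1}+\sqrt{\Delta_t}\,\xi_t,\qquad\Delta_t=\frac1{d_t}-\frac1{d_{t-1}},$$
where $\xi_t$ is standard Gaussian on $V_{t-1}^\perp$. Let
$$\mathcal E_t=\|w_t\|^2+\sum_{1\le i\le t}\theta_i^2.$$
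Then $\mathcal E_t-\mathcal E_{t-1}=\|w_t'\|^2-\|w_{t-1}\|^2$. This increment has conditional mean at most $m\Delta_t$ and conditional variance at most $4\Delta_t\mathcal E_{t-1}+2m\Delta_t^2$. The same bounds hold for $t=0$, with $\mathcal E_{-1}=0$ and $\Delta_0=1/d_0$.

Given $x$, both $\Delta_t$ and the event $\{t<t_*\}$ are determined before the increment is drawn. Also $\sum_{t<t_*}\Delta_t\le1/(DN)$. Fix $\lambda_0\in(\delta/D,\lambda)$. Retain only the increments with $t<t_*$, and stop when $\mathcal E_t$ first exceeds $\lambda_0$. The total drift is at most $\delta/D$, and the martingale part has variance $O(1/N)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\mathcal E_t\le\lambda_0\qquad\text{for all }t<t_*. \tag{4.3}$$
Gaussian tail bounds then also give $\|y\|\le CN$ and $\|a_t\|,\|g_t\|\le N$ in these rounds.

*Step 3: Removing the exact constraint.* Let $\mathcal F_t$ be generated by $x'$, $y$, the $c_i$ and $a_i$ with $i\le t$, and the $g_i$ with $i<t$. Let $L_t$ be the space of vectors supported on the last $\ell$ coordinates and orthogonal to $u_1,\dots,u_t,g_1,\dots,g_{t-1}$. Its dimension is at least $\ell-2Q\ge\ell/2$.

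The field $\mathcal F_t$ determines $d_t$, $\theta_t$, $P_{L_t}^\perp x$ and $\rho_t:=\|P_{L_t}x\|$. Given $\mathcal F_t$, the vector $P_{L_t}x$ is uniform on the sphere of radius $\rho_t$ in $L_t$. This follows by induction from three observations. The laws of $y$ and $a_t$ depend on $x$ only through quantities already known. Revealing $c_t$ conditions on one linear functional. The joint conditional law of $(g_t,x)$ is invariant under simultaneous orthogonal maps of $L_t$, so after $g_t$ is revealed, invariance remains under those maps that fix $g_t$.

We claim that, with probability $1-o(1)$,
$$\|P_{L_t}g_t\|^2\ge\ell/4\quad\text{and}\quad\rho_t\ge\frac1{2N}\qquad\text{for all }1\le t<t_*. \tag{4.4}$$
By (4.2), the projection of $g_t$ onto $L_t\cap x^\perp$ is standard Gaussian. This proves the first bound.

For the second, we track the squared radius, which starts at $N^{-2}$. Revealing $c_t$ lowers it by at most $2/(N^2\ell)$ in expectation. Revealing $g_t$ lowers it by
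$$\langle g_t,P_{L_t}x\rangle^2/\|P_{L_t}g_t\|^2 .$$
While (4.3) holds, the numerator has conditional mean at most $\theta_t^2\rho_t^4+\rho_t^2\le2N^{-2}$. As long as (4.3) and the first bound hold, the total expected loss is therefore at most $10Q/(N^2\ell)=o(N^{-2})$. Markov's inequality proves (4.4).

Let $\mathcal G$ be the event that $DN\le d_0\le C_0N$ and that all bounds of Steps 2 and 3 hold. Then $\mathbb P(\mathcal G)=1-o(1)$.

Let $\phi$ be the standard Gaussian density on $U_t^\perp$. For fixed $g$, let $f_g$ be the density of $\langle g,x\rangle$ given $\mathcal F_t$. If $g$ is instead an independent standard Gaussian vector on $U_t^\perp$, then $\langle g,x\rangle\sim\mathcal N(0,d_t)$ independently of $x$. Bayes' formula thus gives the density of $g_t$, conditional on $\mathcal F_t$, as
$$\phi(g)\,f_g(\theta_td_t)\,\sqrt{2\pi d_t}\,e^{\theta_t^2d_t/2}. \tag{4.5}$$
By continuity, this formula holds at every value of the conditioning variable. The one-dimensional marginals of a sphere satisfy $f_g\le\sqrt N/(\rho_t\|P_{L_t}g\|)$.

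Put $x^\circ=(x',0)$ and $p=P_{U_t}^\perp x^\circ$. The ratio of (4.5) to the density of $\mathcal N(\theta_tp,I)$ on $U_t^\perp$ equals
$$\sqrt{2\pi d_t}\,f_g(\theta_td_t)\exp\Big(\theta_t(\theta_td_t-\langle g,p\rangle)+\tfrac12\theta_t^2(\|p\|^2-d_t)\Big).$$
Since $\|x-x^\circ\|=1/N$, we have $|\theta_td_t-\langle g,p\rangle|\le\|g\|/N$ wherever this ratio is nonzero. Also $\big|\|p\|^2-d_t\big|=o(1)$ on $\mathcal G$. Hence the ratio is at most $CN^2$ on $\mathcal G$.

*Step 4: Comparison with a Gaussian channel.* On $\mathcal G\cap\{t_*=j\}$, with $j\le Q$, round $d_0,c_1,\dots,c_{j-1}$ to multiples $\hat d_0,\hat c_1,\dots,\hat c_{j-1}$ of $N^{-10}$. Call $j$, together with the rounded numbers, a *label*. There are at most $N^{CQ}$ labels.

For a fixed label, put $\hat d_t=\hat d_{t-1}-\hat c_t^2$. Define a simulation that feeds the algorithm with
$$y\sim\mathcal N(0,\hat d_0I),\qquad a_t\sim\mathcal N\big(\hat c_t\hat w_{t-1},(\hat d_t/\hat d_{t-1})I\big)\text{ on }V_{t-1}^\perp,$$
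$$g_t=P_{U_t}^\perp(\hat\theta_tx^\circ+Z_t),\qquad 1\le t<j.$$
Here the $Z_t$ are fresh standard Gaussian vectors, and $\hat w_t,\hat\theta_t$ are computed from (4.1) with the rounded numbers. The simulation aborts if $\sum\hat\theta_t^2$ would exceed $\lambda$. Otherwise it determines $U_j$.

Consider a history in $\mathcal G$ with this label. By (4.1) and the norm bounds, rounding changes each $d_t$, $w_t$ and $\theta_t$, and each Gaussian mean and variance above, by $O(N^{-8})$. The variances are bounded below, and the observed vectors have norm $O(N)$. So rounding changes each Gaussian density by a factor of at most $2$. By (4.3), the simulation does not abort on this history.

Together with Step 3, this bounds the true conditional density of every answer by $CN^2$ times its simulated density. The simulated densities do not involve the exact numbers $c_t$, whose conditional laws therefore integrate to one. Consequently,
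$$\mathbb P(\mathcal G,\ t_*=j,\ \text{this label})\le N^{CQ}\,\mathbb P_{\rm sim}(\mathcal S), \tag{4.6}$$
where $\mathcal S$ is the event that there is no abort, $\|x^\circ\|^2\le C_0N$, and
$$\operatorname{dist}(x^\circ,U_j)\le\sqrt{DN}+1/N.$$

*Step 5: The channel is too weak.* The simulation sees $x'$ only through the observations $o_t=\hat\theta_tx^\circ+Z_t$, and each gain $\hat\theta_t$ is determined beforehand. Append one last observation, also after an abort, so that the squared gains sum to exactly $\lambda$. Put $Y=\sum_t\hat\theta_to_t$.

The likelihood of $x'$ is proportional to $\exp(\langle Y,x^\circ\rangle-\lambda\|x'\|^2/2)$. Moreover, given $x'$, the vector $Y-\lambda x^\circ$ is a sum of Gaussian martingale increments with deterministic total variance. Its moment generating function shows that it has law $\mathcal N(0,\lambda I)$. Thus the pairs $(x_i',Y_i)$ are independent copies of $(X,\lambda X+\sqrt\lambda Z)$. Given everything the simulation observes, the posterior law of $x'$ is the product of the scalar posteriors.

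Fix $D'\in(D,\operatorname{mmse}_\pi(\lambda))$. By Fatou's lemma and monotone convergence,
$$R^{(K)}:=\mathbb E\inf_a\mathbb E\big[\min\{(x_1'-a)^2,K\}\mid Y_1\big]$$
increases to $\operatorname{mmse}_\pi(\lambda)$ as $K\to\infty$. Choose $K$ with $R^{(K)}>D'$. For any estimate $\tilde x$ formed in the simulation and any $\mu>0$, the product structure gives
$$\mathbb E\exp\Big(-\mu\sum_{i\le N-\ell}\min\{(x_i'-\tilde x_i)^2,K\}\Big)\le\big(1-\mu R^{(K)}+\mu^2K^2\big)^{N-\ell}.$$
For small $\mu$, Markov's inequality yields
$$\mathbb P_{\rm sim}\big(\|\tilde x-x^\circ\|^2\le D'N\big)\le e^{-c'N}.$$

The ball of radius $\sqrt{C_0N}$ in $U_j$ has a net of mesh $(\sqrt{D'}-\sqrt D)\sqrt N/2$ with at most $C^Q$ points. We take it fixed in the coordinates $u_1,\dots,u_j$, so that each net point is an estimate. On $\mathcal S$, one of these points is within $\sqrt{D'N}$ of $x^\circ$. Hence $\mathbb P_{\rm sim}(\mathcal S)\le C^Qe^{-c'N}$.

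Summing (4.6) over the labels gives
$$\mathbb P(t_*\le Q)\le o(1)+N^{CQ}e^{-c'N}.$$
The constants $C$ and $c'$ do not depend on $c$, so the right-hand side tends to zero when $c$ is small. □

## 5. Phase transition curve

**Theorem 5.1.** Let $\delta,\varepsilon\in(0,1)$ and $y=Ax$, with $A$ Gaussian as in (1.1).

1. Suppose that $\delta>M(\varepsilon)$, and let $\tau\in(0,1/2]$, possibly depending on $N$. There is an algorithm with $C\log^2(1/\tau)$ products such that, for each fixed $s$-sparse $x$,
$$\mathbb P\big(\|\hat x-x\|\le\tau\|x\|\big)\ge1-Ce^{-cN}.$$
2. Suppose that $\delta<M(\varepsilon)$. There is $c>0$ such that, for every algorithm with $cN/\log N$ products, some fixed nonzero $s$-sparse $x$ satisfies
$$\mathbb P\big(\|\hat x-x\|\ge c\|x\|\big)=1-o(1).$$
3. For every $\varepsilon\in(0,1)$, we have $M(\varepsilon)<M_1(\varepsilon)$.

*Proof.* (1) Apply Theorem 4.1(2) with $\nu$ a small constant multiple of $\tau\|y\|$, and use $\|y\|\le C\|x\|$. If $y=0$, output $0$.

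(2) Choose $\pi$ in (1.3) with $\operatorname{mmse}_\pi(1)>\delta$. The Bayes risk is concave in the prior. After mixing in a little more mass at zero, we may therefore assume also that $\pi(\{0\})>1-\varepsilon$. Apply Theorem 4.2 with $\lambda=1$. With probability $1-o(1)$, its signal is $s$-sparse and satisfies $0<\|x\|^2\le C_0N$. Averaging over the signal gives the claim.

(3) The minimum in (1.2) is attained at some $a>0$, because the derivative at zero is negative. In particular $M_1(\varepsilon)>\varepsilon$. Let $R$ be the risk of soft thresholding at $a$. It is even and satisfies
$$R'(b)=2b\,\mathbb P(|b+Z|\le a),$$
so it increases strictly in $|b|$ to the limit $1+a^2$. This shows that $M(\varepsilon)\le M_1(\varepsilon)$.

Suppose that equality holds. Take priors with Bayes risk tending to $M_1(\varepsilon)$, each consisting of mass $1-\varepsilon$ at zero plus $\varepsilon$ times a law $\pi_n$. Then $\int R\,d\pi_n\to1+a^2$, so $\pi_n([-L,L])\to0$ for every $L$.

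Now use hard thresholding at a fixed level $K$. Its risk is bounded and tends to $1$ at infinity. Hence
$$M_1(\varepsilon)\le(1-\varepsilon)\,\mathbb E\big[Z^2\mathbf 1\{|Z|>K\}\big]+\varepsilon.$$
Letting $K\to\infty$ gives $M_1(\varepsilon)\le\varepsilon$, a contradiction. □

Part 2 covers every choice of step sizes, thresholding rules, momentum and over-relaxation, with memory of any length. It applies to HTP and AOR-HBHTP whenever their least-squares steps are solved iteratively within the stated number of products. It does not apply to methods that read a constant fraction of the rows or columns of $A$.

## 6. Conclusions

For Gaussian measurements, $\delta=M(\varepsilon)$ is the signal-independent phase transition of algorithms that use $o(N/\log N)$ products. With more measurements, a pursuit method with memory reaches any inverse-polynomial accuracy in polylogarithmically many products. With exact least-squares steps, it recovers the signal exactly in $O(s)$ iterations. With fewer measurements, no choice of acceleration succeeds on all signals within that budget of products.

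The constants in Theorem 3.1 come from a backward recursion and are very large, so we make no claim of practical efficiency. It remains open whether a single-loop iteration has the same guarantee, and whether a polynomial-time method with full access to $A$ can pass the curve for all signals. It would also be interesting to treat structured matrices, for which the threshold of $\ell_1$-minimization has recently been studied in [25].
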